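\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fb}{\mathrm{f}}
\newcommand{\FL}{\mathrm{FL}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\VL}{\mathrm{VL}}
\newcommand{\si}{\mathrm{si}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\none}{\textnormal{-}}
\newcommand{\scs}{\mathrm{sc}}
\newcommand{\cs}{\mathrm{c}}
\newcommand{\ncs}{\mathrm{nc}}

\begin{document}

\title{A Short Proof of the Capacity Theorems for State-Dependent Channels With Variable-Length Feedback Codes}
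\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kova\v{c}evi\'c, Wang, and Tan determined the vanishing-error and zero-error capacities of finite memoryless channels with i.i.d.\ states, noiseless feedback, and variable-length codes, under eight patterns of state information. A simpler proof is given. The eight patterns are reduced to one Gel'fand--Pinsker channel, and the converse is obtained from one telescoping sum. The criteria for error-free communication become a single condition for unbounded lengths and a single condition for bounded lengths. The only coding theorem assumed is the classical one for block codes without feedback. Zero-error capacity is understood in the limit of large expected length. If it is instead defined as a supremum over codes of all lengths, the results still hold, with one exception: its equality with the vanishing-error capacity can fail when the encoder is non-causal, as an example shows.
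\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{transmitter} with feedback knows whether it has been understood, and with a variable-length code it can keep sending until it has been. On a discrete memoryless channel (DMC) this does not raise the capacity, but it often allows the capacity to be reached with no errors at all \cite{burnashev}. Kova\v{c}evi\'c, Wang, and Tan \cite{kwt} extended both facts to channels governed by a random state, such as a fading level or a memory defect, which the terminals may observe in various ways.

Their proofs treat the patterns of state information case by case. The hardest part is the converse for an encoder that sees future states, because the decision to continue can then be correlated with the states still to come. The purpose of this paper is to give one short argument for all the patterns.

We first fix the model and reduce it to a standard form. Section~\ref{sec:outline} then describes the results and compares the proofs.

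\subsection{The Channel Model, Definitions, and Notation}

The input, output, and state alphabets $\cX,\cY,\cS$ are finite, and the memoryless channel law is $W(y|x,s)$. The states $S_1,S_2,\ldots$ are i.i.d.\ with distribution $Q$ and independent of the message $M$, which is uniform on $\cM$. As in \cite{kwt}, $Q$ has full support and each $y$ has $W(y|x,s)>0$ for some $x,s$. We write $S_j^k=(S_j,\ldots,S_k)$ and $S^k=S_1^k$. Logarithms are binary.

At time $k$ a terminal sees no states ($\none$), $S^{k-1}$ (strictly causal, $\scs$), $S^k$ (causal, $\cs$), or $S^\infty$ (non-causal, $\ncs$). Listing the encoder first, the patterns under study are
\begin{align*}
\SI=\{&(\none,\none),(\scs,\none),(\cs,\none),(\ncs,\none),\\
&(\scs,\cs),(\cs,\cs),(\ncs,\cs),(\ncs,\ncs)\}.
\end{align*}

\begin{definition}
In an $(\ell,|\cM|,\epsilon)$ \emph{variable-length feedback code}, each input $X_k$, $k\ge1$, is a function of $M$, $Y^{k-1}$, and the states visible to the encoder. At time $k$ the decoder knows $Y^k$ and the states visible to it. It declares an estimate $\widehat M$ at a stopping time $\tau\ge1$ of these observations. We require $\EE[\tau]\le\ell$ and $\PP[\widehat M\ne M]\le\epsilon$. The rate is $\ell^{-1}\log|\cM|$. The code has \emph{bounded length} if $\tau$ is bounded, and \emph{fixed length} if $\tau=\ell$.
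\end{definition}

A capacity is the supremum of the rates attainable as $\ell\to\infty$, with either $\epsilon\to0$ or $\epsilon=0$. We keep the notation of \cite{kwt}. The three subscripts give the error criterion ($\downarrow$ or $0$), the presence of feedback ($\fb$ or $\none$), and the class of lengths ($\VL$, $\BL$, or $\FL$). The superscript is the pattern $\si\in\SI$.

\begin{remark}\label{rem:def}
The zero-error capacity is defined in \cite{kwt} as the supremum of the rates of \emph{all} zero-error codes, short ones included. For the five patterns whose encoder is not non-causal, this agrees with our definition. In those patterns both terminals know when transmission ends and the later states are independent of the past, so a code can be repeated with no loss of rate. In all eight patterns the two definitions have the same positivity criteria, since our necessity proofs exclude every zero-error code with two or more messages. With a non-causal encoder, however, a short zero-error code can exceed the vanishing-error capacity (Example~\ref{ex}). The capacity formulas for those three patterns therefore have to be read asymptotically.
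\end{remark}

We now attach to each pattern a channel $V(z|a,t)$ with input $A_k\in\cA$, state $T_k\in\cT$, and output $Z_k\in\cZ$. Both steps of the construction are standard, and both are used for individual cases in \cite{kwt}.
\begin{itemize}
\item If the decoder sees no states, put $Z_k=Y_k$ and $\cZ=\cY$. Otherwise put $Z_k=(Y_k,S_k)$, and let $\cZ$ consist of the pairs $(y,s)$ with $W(y|x,s)>0$ for some $x$.
\item If the encoder is non-causal, put $A_k=X_k$ and $T_k=S_k$. Otherwise let $T_k$ be a constant and let $A_k$ be the \emph{Shannon strategy} \cite{shannon58}: the map $\cS\to\cX$, determined by $(M,Y^{k-1},S^{k-1})$, that the encoder applies to $S_k$ to obtain $X_k$. Here $\cA$ consists of all maps for a causal encoder, and of the constant maps for the other two kinds.
\end{itemize}
Let $V(\cdot|a,t)$ be the resulting distribution of $Z_k$ in one use, and let $P$ be the distribution of $T_k$. Then $P$ has full support, and each $z\in\cZ$ has $V(z|a,t)>0$ for some $a,t$. Our arguments use only three properties.
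\begin{enumerate}
\item[(P1)] For any code, given $(M,T^\infty,A^k,Z^{k-1})$, the output $Z_k$ has distribution $V(\cdot|A_k,T_k)$.
\item[(P2)] What the decoder knows at time $n$ is a function of $(Z^n,T_{n+1}^\infty)$.
\item[(P3)] Any scheme that chooses $A_k$ from $(M,T^\infty,Z^{k-1})$, and stops and decodes from the $Z_k$ alone, is a code for the original pattern. It needs no feedback if $A_k$ ignores $Z^{k-1}$.
\end{enumerate}
Property (P1) is memorylessness, (P2) is immediate, and (P3) holds because the encoder knows $Z^{k-1}$ in every pattern of $\SI$.

For any distribution $P'$ on $\cT$, define
\begin{equation}\label{eq:G}
G(P')=\sup\big(I(U;Z)-I(U;T)\big),
\end{equation}
where $U$ is finite-valued and the joint distribution has the form $P'(t)\,p(u,a|t)\,V(z|a,t)$. Put $C=G(P)$.

We assume the following two parts of the Gel'fand--Pinsker theorem \cite{gp}, \cite[Sec.~7.6]{egk}. First, the supremum in \eqref{eq:G} is attained with $U$ taking at most $|\cA||\cT|$ values. Hence $G$ is continuous, as the maximum of a jointly continuous function over a fixed compact set. Second, for $0<R<C$, $\epsilon>0$, and all large $n$, there is a code with $\lceil2^{nR}\rceil$ messages, encoder $(M,T^n)\mapsto A^n$, and decoder $Z^n\mapsto\widehat M$, whose error probability is at most $\epsilon$ for every message. (Discarding the worse half of the messages converts average error to maximal error.) We call this an \emph{$(n,R,\epsilon)$ block code}.

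\subsection{Main Results and Paper Outline}\label{sec:outline}

Theorems~\ref{thm:van}--\ref{thm:bl} below are Theorems~1--3 of \cite{kwt}, read as in Remark~\ref{rem:def}. Together they form the main characterization of that paper.

Section~\ref{sec:van} states that feedback and variable length leave the vanishing-error capacity unchanged. The proof in \cite{kwt}, the only earlier one known to us, is written out for $(\ncs,\none)$. It truncates the code, builds an extended channel and code, imports an inequality from \cite{ppv}, and proves a weighted form of the Csisz\'ar sum identity. We instead continue the output sequence after time $\tau$ \emph{with the states themselves}. The ordinary fixed-length identity then applies, and the terms after $\tau$ cancel. This covers all eight patterns at once, and it repairs a step of the earlier argument (Remark~\ref{rem:gap}).

Sections~\ref{sec:vl} and~\ref{sec:bl} treat zero-error codes of unbounded and bounded length. The three criteria of \cite{kwt} for the former are one condition on $V$, and so are the five criteria for the latter. The coding ideas in these sections are known and are credited where they are used. Each is needed only once, and no earlier zero-error theorem is assumed. Section~\ref{sec:end} concludes.

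\section{Vanishing-Error Capacity}\label{sec:van}

Merhav and Weissman \cite{mw} showed that feedback does not help fixed-length codes on the Gel'fand--Pinsker channel. Converses for variable-length codes on DMCs appear in \cite{burnashev,ppv}. The next theorem allows both states and variable length.

\begin{theorem}\label{thm:van}
For each $\si\in\SI$,
\[
C^{\si}_{\downarrow,\fb,\VL}=C^{\si}_{\downarrow,\fb,\BL}
=C^{\si}_{\downarrow,\fb,\FL}=C^{\si}_{\downarrow,\none,\FL}=C.
\]
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The familiar formulas are special cases of \eqref{eq:G}. If $T$ is constant, then $C=\max I(A;Z)$. This is $\max_{P_X}I(X;Y)$ for $(\none,\none)$ and $(\scs,\none)$, Shannon's $\max_{P_A}I(A;Y)$ for $(\cs,\none)$, $\max_{P_X}I(X;Y|S)$ for $(\scs,\cs)$, and $\max_{P_{X|S}}I(X;Y|S)$ for $(\cs,\cs)$. For $(\ncs,\none)$, \eqref{eq:G} is the Gel'fand--Pinsker formula for $W$. For $(\ncs,\cs)$ and $(\ncs,\ncs)$, the objective is $I(U;Y|S)\le I(X;Y|S)$, with equality at $U=X$, so again $C=\max_{P_{X|S}}I(X;Y|S)$.

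\section{Zero-Error Capacity: Variable-Length Codes}\label{sec:vl}

On a DMC, error-free variable-length transmission is possible exactly when some reachable output is impossible for some input, and it is then possible at every rate below capacity \cite{burnashev}. Massey \cite{massey} called such an output a \emph{disprover}. For the channel $V$, the right notion is an output that the encoder can avoid in every state. We use this output as the confirmation signal in the repeat-until-confirmed scheme of Yamamoto and Itoh \cite{yi}. The necessity argument is the one used for $(\ncs,\none)$ in \cite{kwt}.

\begin{theorem}\label{thm:vl}
Let $\si\in\SI$. The capacity $C^{\si}_{0,\fb,\VL}$, defined with $\ell\to\infty$, is positive exactly under the following condition.
\begin{itemize}
\item[(a)] For $(\none,\none)$ and $(\scs,\none)$:
\[ \exists x,y\ \ \forall s\quad W(y|x,s)=0. \]
\item[(b)] For $(\cs,\none)$ and $(\ncs,\none)$:
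\[ \exists y\ \ \forall s\ \ \exists x\quad W(y|x,s)=0. \]
\item[(c)] For $(\scs,\cs)$, $(\cs,\cs)$, $(\ncs,\cs)$, and $(\ncs,\ncs)$:
\[ \exists x,x',y,s\quad W(y|x,s)=0<W(y|x',s). \]
\end{itemize}
When it is positive, it equals $C$.
\end{theorem}
\begin{IEEEproof}
In each pattern the stated condition is
\begin{equation}\label{eq:vl}
\exists z\in\cZ\ \ \forall t\ \ \exists a\quad V(z|a,t)=0.
\end{equation}
For (a) and (b), this is read off from the definition of $V$. For (c), the letter $x'$ says that $z=(y,s)$ belongs to $\cZ$, and $x$ avoids $z$ in the only channel state in which $z$ can occur.

\emph{Necessity.} If \eqref{eq:vl} fails, then each $z$ has a state $t_z$ such that
\[
\alpha=\min_{z,a}P(t_z)V(z|a,t_z)>0.
\]
By (P1), given $M$ and $T_{n+1}^\infty$, every string $z^n\in\cZ^n$ has probability at least $\alpha^n$: the states $t_{z_1},\ldots,t_{z_n}$ alone contribute that much. By (P2), the event $E=\{\tau=n,\widehat M=m\}$ is determined by $(Z^n,T_{n+1}^\infty)$. Since $T_{n+1}^\infty$ is independent of $M$,
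\[
\PP[E\mid M=m']\ge\alpha^n\,\PP[E\mid M=m].
\]
For a zero-error code and $m'\ne m$, the left side is zero for every $n$, while the right side is positive for some $n$. So such a code has only one message.

\emph{Sufficiency and rate.} Suppose that $V(z|a_0(t),t)=0$ for all $t$. Choose an input $a_1$ with $p=\sum_tP(t)V(z|a_1,t)>0$. In \eqref{eq:G}, let $U$ be a fair bit, independent of $T$, that selects $a_0(T)$ or $a_1$. This shows that $C>0$.

Fix $0<R<C$ and $0<\epsilon<1$, and choose $j$ with $(1-p)^j\le\epsilon$. Transmit in rounds of $n+j$ slots. In the first $n$ slots the encoder sends the message with an $(n,R,\epsilon)$ block code, and it learns the decoder's estimate from the feedback. In the last $j$ slots it sends $a_1$ if the estimate is right and $a_0(T_k)$ if it is wrong. The decoder accepts the estimate if $z$ appears in these $j$ slots. Otherwise a new round begins.

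A wrong estimate is never accepted. Each round uses only its own states, so given $M$ the rounds are i.i.d., and each ends in acceptance with probability at least $(1-\epsilon)^2$. Thus $\EE[\tau]\le(n+j)/(1-\epsilon)^2$. Letting $n\to\infty$ and using (P3) gives $C^{\si}_{0,\fb,\VL}\ge(1-\epsilon)^2R$. Hence $C^{\si}_{0,\fb,\VL}\ge C$, and Theorem~\ref{thm:van} gives the reverse inequality.
\end{IEEEproof}

The following example shows why the limit $\ell\to\infty$ is needed for non-causal encoders.

\begin{example}[A short zero-error code with rate above $C$]\label{ex}
The inputs are the binary words of length $90$ (short) and $180$ (long). There are two equiprobable states. In the \emph{bad} state, the output is the first bit of the input. In the \emph{good} state, a short word is delivered intact, while a long word is delivered intact or replaced by an erasure symbol, each with probability $1/2$. The output thus reveals the state.

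The bad state has capacity $1$. The good state has capacity at most $91$, namely one bit for the kind of word and $90$ bits given the kind. So $C\le46$ in every pattern.

Here is a code for a $180$-bit message in the pattern $(\ncs,\none)$. At the first good slot, the encoder looks at the next state. If that state is good, it sends the two halves of the message in these two slots. If it is bad, the encoder tries the whole message as a long word, and after an erasure it sends the halves in the next two good slots. The decoder stops on receiving one long word or two short words. It makes no errors, and
\[
\EE[\tau]=2+\tfrac12\cdot1+\tfrac14\,(1+4)=3.75.
\]
The rate is $180/3.75=48>C$.

If the bad slots are also used to send the message bit by bit, and the decoder stops as soon as either route is complete, then $\tau\le182$ and $\EE[\tau]\le3.75$. So the example applies to bounded lengths too. The same code is admissible for $(\ncs,\cs)$ and $(\ncs,\ncs)$.
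\end{example}

\begin{remark}\label{rem:gap}
The Appendix of \cite{kwt} replaces a mutual information conditioned on $\{\tau\ge k\}$ by an unconditioned one, although this event can bias $S_k$. The resulting chain of inequalities would give $I(M;Y^\tau)\le H(\tau)+C\,\EE[\tau]$. In Example~\ref{ex}, the left side is $180$ and the right side is at most $\log(3.75e)+172.5<177$. The bias therefore has to be accounted for, which is the role of \eqref{eq:bias} below.
\end{remark}

\section{Zero-Error Capacity: Bounded-Length Codes}\label{sec:bl}

Han and Sato \cite{hs} showed that if a DMC can carry one error-free bit in bounded time, then bounded-length zero-error feedback codes reach its capacity. Bracher and Lapidoth \cite{bl} determined when such a bit can be sent if only the encoder sees the states, and \cite{kwt} quotes their result. We include a proof, which through $V$ covers every pattern. It uses their idea of first narrowing down, and then resolving, a list of candidates for the bit and some later states. Elimination of candidates by feedback goes back to Shannon \cite{shannon56} and, for lists, to Elias \cite{elias}.

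Write $\mu\perp\nu$ when two distributions have disjoint supports, and put $W_{x,s}=W(\cdot|x,s)$.

\begin{theorem}\label{thm:bl}
Let $\si\in\SI$. Each of $C^{\si}_{0,\fb,\BL}$ and $C^{\si}_{0,\fb,\FL}$, defined with $\ell\to\infty$, is positive exactly under the following condition.
\begin{itemize}
\item[(a)] For $(\none,\none)$ and $(\scs,\none)$: $\exists x,x'\ \forall s,s'\ \ W_{x,s}\perp W_{x',s'}$.
\item[(b)] For $(\cs,\none)$: some partition $\cY=\cY_0\cup\cY_1$ satisfies
\[ \forall s\ \exists x,x'\quad W_{x,s}(\cY_0)=W_{x',s}(\cY_1)=1. \]
\item[(c)] For $(\ncs,\none)$: $\forall s,s'\ \exists x,x'\ \ W_{x,s}\perp W_{x',s'}$.
\item[(d)] For $(\scs,\cs)$: $\exists x,x'\ \forall s\ \ W_{x,s}\perp W_{x',s}$.
\item[(e)] For $(\cs,\cs)$, $(\ncs,\cs)$, and $(\ncs,\ncs)$:
\[ \forall s\ \exists x,x'\quad W_{x,s}\perp W_{x',s}. \]
\end{itemize}
When $C^{\si}_{0,\fb,\BL}$ is positive, it equals $C$.
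\end{theorem}
\begin{IEEEproof}
In each pattern the stated condition is
\begin{equation}\label{eq:bl}
\forall t,t'\ \ \exists a,a'\quad V(\cdot|a,t)\perp V(\cdot|a',t').
\end{equation}
Indeed, the output support of a strategy is the union of its supports over the channel states. Moreover, when $Z=(Y,S)$, different channel states always give disjoint supports.

\emph{Necessity.} Let $t,t'$ violate \eqref{eq:bl}, and take a code with $\tau\le n$ and messages $m\ne m'$. Condition on $T_{n+1}^\infty$, and consider the events
\[
\{M=m,\ T^n=t\cdots t\},\qquad\{M=m',\ T^n=t'\cdots t'\}.
\]
Suppose that $z^{k-1}$ has positive probability under both. Whichever inputs $a,a'$ follow it in the two cases, $V(\cdot|a,t)$ and $V(\cdot|a',t')$ share an output $z_k$. By (P1) and induction, some $z^n$ has positive probability under both events. By (P2), the decoder makes the same decision in both cases. The conditional error probability is thus positive for almost every $T_{n+1}^\infty$, and the code is not zero-error.

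\emph{Sufficiency.} Assume \eqref{eq:bl}, and fix a pair $(a,a')$ for each $(t,t')$. Taking $t=t'$ shows that the encoder can avoid any prescribed output in any state. In particular, \eqref{eq:vl} holds and $C>0$.

Let $q=|\cZ|$ and $r=2|\cT|^q$. To send a bit $b$, both terminals maintain an ordered list, initially $\{0,1\}\times\cT^q$. Its \emph{true entry} is $(b,T_{r+1}^{r+q})$, which the encoder knows. Inputs not specified below are arbitrary.
\begin{itemize}
\item In each of the slots $1,\ldots,r$, if at least $q$ entries remain, label the first $q$ with the distinct letters of $\cZ$. If the true entry has a label, the encoder avoids that letter. The entry labeled by the output is deleted. After these slots, fewer than $q$ entries remain.
\item In each of the slots $r+1,\ldots,r+q$, if at least two entries remain, let $t,t'$ be the states that the first two predict for this slot. The encoder sends the corresponding $a$ if the first entry is true, and $a'$ if the second is. On output $z$, the first entry is deleted if $V(z|a,t)=0$. Otherwise $V(z|a',t')=0$, and the second is deleted.
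\end{itemize}
The true entry is never deleted, and it alone survives. So a bit can be sent without error in $d=r+q$ slots. Repeating this gives $C^{\si}_{0,\fb,\BL}\ge C^{\si}_{0,\fb,\FL}\ge1/d$.

\emph{Rate.} Following \cite{hs}, send the message with an $(n,R,\epsilon)$ block code, and then send one error-free bit saying whether the estimate is right. If it is wrong, resend the message as $\lceil\log|\cM|\rceil$ error-free bits. This code is zero-error and has bounded length, with
\[
\EE[\tau]\le n+d+\epsilon d\lceil\log|\cM|\rceil.
\]
Letting $n\to\infty$ gives $C^{\si}_{0,\fb,\BL}\ge R/(1+\epsilon dR)$. Now let $\epsilon\to0$ and $R\to C$. Theorem~\ref{thm:van} gives the matching upper bound.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}

Once the model is written in terms of $V$, the eight patterns need no separate treatment. In the converse, variable length costs only a multiple of $H(\tau)$ and an arbitrarily small slack in the rate.

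The reduction does not cover the pattern $(\none,\cs)$, for which \cite{kwt} gives partial results, because there the encoder does not know $Z^{k-1}$ and (P3) fails. Nor does it cover encoders with finite lookahead. For those, Gorle, Ho, and Weissman \cite{ghw} have shown that feedback can increase the capacity.

\appendix[Proof of Theorem~\ref{thm:van}]

Block codes and (P3) give $C\le C^{\si}_{\downarrow,\none,\FL}$, and the four classes of codes are nested. It remains to show that $C^{\si}_{\downarrow,\fb,\VL}\le C$. This follows from the lemma below on dividing by $\ell$ and letting $\ell\to\infty$, $\epsilon\to0$, and finally $\delta\to0$.

The telescoping identity in the proof is the standard one behind the Gel'fand--Pinsker converse; see \cite{gp,kramer}. Padding a stopped sequence at a cost of $H(\tau)$ comes from \cite{ppv}, where the padding is a fixed symbol. Replacing a constraint on a distribution by a divergence penalty is familiar from strong converses, e.g., \cite{tw}.

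\begin{lemma}
For each $\delta>0$ there is a constant $K$, depending only on $\delta$, $V$, and $P$, such that every $(\ell,|\cM|,\epsilon)$ code satisfies
\[
(1-\epsilon)\log|\cM|\le(C+\delta)\ell+(K+2)\log(e\ell)+1.
\]
\end{lemma}
\begin{IEEEproof}
Choose $K\ge0$ such that
\begin{equation}\label{eq:cont}
G(P')\le C+\delta+K\,D(P'\|P)\quad\text{for all }P'.
\end{equation}
This holds in a neighborhood of $P$ by continuity of $G$. Outside that neighborhood it holds for large $K$, because $G\le\log|\cZ|$ and $D(P'\|P)$ is bounded away from zero.

Regard $\cZ$ and $\cT$ as disjoint sets. Let $B_k$ be the indicator of $\{\tau\ge k\}$, and put
\[
O_k=\begin{cases}Z_k,&B_k=1,\\ T_k,&B_k=0.\end{cases}
\]
Fix $n$, and let $U_k=(M,O^{k-1},T_{k+1}^n)$. All sums below run over $1\le k\le n$.

Change $(M,T^n)$ into $(M,O^n)$ one letter at a time, from left to right. The $k$th change turns $(U_k,T_k)$ into $(U_k,O_k)$, so
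\begin{multline*}
H(M,T^n)-H(M,O^n)\\
=\sum_k\big[H(T_k|U_k)-H(O_k|U_k)\big].
\end{multline*}
Since $M,T_1,\ldots,T_n$ are independent, this can be rewritten as
\begin{align}
I(M;O^n)=\sum_k\big[&H(O_k|O^{k-1})-H(O_k|U_k)\nonumber\\
&+H(T_k|U_k)-H(T_k)\big].\label{eq:tel}
\end{align}

Now condition all four entropies on $B_k$. The two subtracted ones do not increase. Each of the other two decreases by at most $H(B_k|B^{k-1})$, because $O^{k-1}$ determines $B^{k-1}$. These losses total at most $2H(B^n)\le2H(\tau)$. Using also $H(O_k|O^{k-1},B_k)\le H(O_k|B_k)$, we obtain
\begin{multline}\label{eq:cond}
I(M;O^n)\le2H(\tau)\\
+\sum_k\big[I(U_k;O_k|B_k)-I(U_k;T_k|B_k)\big].
\end{multline}

Given $B_k=0$, we have $O_k=T_k$, and the two informations cancel. Given $B_k=1$, we have $O_k=Z_k$ and $U_k=(M,Z^{k-1},T_{k+1}^n)$. By (P2), $B_k$ is a function of $(Z^{k-1},T^\infty)$. So by (P1), the distribution of $(T_k,U_k,A_k,Z_k)$ given $B_k=1$ has the form allowed in \eqref{eq:G}. The $k$th summand of \eqref{eq:cond} is therefore at most $\PP[\tau\ge k]\,G(P_k)$, where $P_k$ is the distribution of $T_k$ given $\tau\ge k$. (Terms with $\PP[\tau\ge k]=0$ are omitted.)

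The distributions $P_k$ may differ from $P$, but their total bias is small:
\begin{align}
\sum_k\PP[\tau\ge k]\,D(P_k\|P)&\le\sum_kI(T_k;B_k)\nonumber\\
&\le\sum_kI(T_k;\tau)\nonumber\\
&\le I(T^n;\tau)\le H(\tau).\label{eq:bias}
\end{align}
The first inequality keeps one of the two nonnegative divergence terms that make up $I(T_k;B_k)$. The second holds because $B_k$ is a function of $\tau$, and the third because the $T_k$ are independent.

Combining \eqref{eq:cont}, \eqref{eq:cond}, and \eqref{eq:bias} with $\sum_k\PP[\tau\ge k]\le\ell$ gives, for every $n$,
\[
I(M;O^n)\le(C+\delta)\ell+(K+2)H(\tau).
\]
Here $H(\tau)\le\log(e\ell)$, since the geometric distribution maximizes entropy on the positive integers for a given mean.

Finally, $O^\infty$ determines $(\tau,Z^\tau,T_{\tau+1}^\infty)$, and hence $\widehat M$ by (P2). As $M$ is finite-valued, martingale convergence gives $I(M;O^n)\to I(M;O^\infty)$. By Fano's inequality, this limit is at least $(1-\epsilon)\log|\cM|-1$.
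\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{burnashev}
M. V. Burnashev, ``Data transmission over a discrete channel with feedback: Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, 1976.

\bibitem{kwt}
M. Kova\v{c}evi\'c, C. Wang, and V. Y. F. Tan, ``Fundamental limits of communication over state-dependent channels with feedback,'' arXiv:1712.07756, version dated Jan.~15, 2019.

\bibitem{shannon58}
C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Dev.}, vol.~2, pp.~289--293, 1958.

\bibitem{gp}
S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, pp.~19--31, 1980.

\bibitem{egk}
A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{ppv}
Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

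\bibitem{mw}
N. Merhav and T. Weissman, ``Coding for the feedback Gel'fand--Pinsker channel and the feedforward Wyner--Ziv source,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~4207--4211, 2006.

\bibitem{massey}
J. L. Massey, ``Zero error,'' lecture at the Information Theory Winter School, 2007.

\bibitem{yi}
H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, 1979.

\bibitem{hs}
T. S. Han and H. Sato, ``On the zero-error capacity for variable-length codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, 1991.

\bibitem{bl}
A. Bracher and A. Lapidoth, ``The zero-error feedback capacity of state-dependent channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018; arXiv:1607.02495.

\bibitem{shannon56}
C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

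\bibitem{elias}
P. Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{ghw}
A. Gorle, M. Ho, and T. Weissman, ``Feedback can increase capacity of a DMC with one-step state lookahead at the encoder,'' arXiv:2612.32614, 2026.

\bibitem{kramer}
G. Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,'' \emph{IEEE Inf. Theory Soc. Newsletter}, vol.~61, 2011.

\bibitem{tw}
H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.

\end{thebibliography}

\end{document}
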